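# On the weakest constant rank constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** For finite systems of continuously differentiable equalities and inequalities, we consider all constraint qualifications that use only the Jacobian at the reference point and requirements that certain subfamilies of the gradients keep their rank in a neighbourhood of this point. We prove that the weakest member of this class is strictly weaker than the relaxed Mangasarian–Fromovitz constraint qualification (RMFCQ) and is algorithmically undecidable, even for polynomial systems of bounded size and degree. Every decidable member can be strictly relaxed to another decidable member, with no loss of well-posedness or of the error bound property. The main tool is a rigidity result: once auxiliary variables and inequalities are added, constant rank requirements can enforce arbitrary polynomial identities, up to one scaling parameter. We also show that RMFCQ is the weakest among the members that test a single subfamily, and among those that survive the deletion of the inequalities which can be strictly satisfied in the linearized system.

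**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Error bounds · Functional dependence · Hilbert's tenth problem

**Mathematics Subject Classification** 90C30 · 90C46 · 49K40 · 03D35

## 1 Introduction

The object of this article is the system

$$C=\{x\in\mathbb R^n\mid f_i(x)=0,\ i\in I_1;\ f_i(x)\le 0,\ i\in I_2\},\tag{1}$$

where $I_1$ and $I_2$ partition $\{1,\dots,m\}$ and $f=(f_1,\dots,f_m)$ is of class $C^1$ near a point $\bar x\in C$. We write $I_2(x)$ for the set of inequalities active at $x$, $T_C(x)$ for the Bouligand tangent cone, and

$$\Gamma_C(x):=\{z\mid \langle\nabla f_i(x),z\rangle=0,\ i\in I_1;\ \langle\nabla f_i(x),z\rangle\le0,\ i\in I_2(x)\}$$

for the linearized cone. By the Farkas lemma, an objective $f_0$ satisfies the *Karush–Kuhn–Tucker* (KKT) conditions at $\bar x$ exactly when $\langle\nabla f_0(\bar x),z\rangle\ge0$ for all $z\in\Gamma_C(\bar x)$. A *constraint qualification* (CQ) is a condition on the system and the point which guarantees this for every $C^1$ objective having a local minimum on $C$ at $\bar x$.

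One such condition is the *Abadie* CQ (ACQ) [1], $T_C(\bar x)=\Gamma_C(\bar x)$. It follows [11, Proposition 1] from the *error bound property*: for some $\alpha>0$ and all $x$ near $\bar x$,

$$d(x,C)\le\alpha\max\{0;\ |f_i(x)|,\ i\in I_1;\ f_i(x),\ i\in I_2\}.$$

We call the maximum on the right the *residual*. A CQ is *well-posed* if its validity at $\bar x$ entails its validity at all nearby points of $C$.

Besides the Mangasarian–Fromovitz CQ (MFCQ) [17], there is a long series of conditions based on ranks. It includes Janin's constant rank CQ [12], its relaxed version [20], the constant positive linear dependence condition [7,22], and the relaxation of the latter [5]. All of them imply the next condition, introduced in [19] and, under the name *constant rank of the subspace component*, in [6]. Put

$$I_2^0(\bar x):=\{i\in I_2(\bar x)\mid\langle\nabla f_i(\bar x),z\rangle=0\ \text{for all } z\in\Gamma_C(\bar x)\},\qquad I_2^-(\bar x):=I_2(\bar x)\setminus I_2^0(\bar x).$$

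**Definition 1** RMFCQ holds at $\bar x$ if the rank of $\{\nabla f_i(x),\ i\in I_1\cup I_2^0(\bar x)\}$ is the same for all $x$ near $\bar x$.

Kruger, Minchenko and Outrata [13] showed that the conditions of [19] and [6] coincide. RMFCQ implies ACQ, keeps $I_2^0(x)$ locally constant on $C$, and is well-posed; see [13, Theorems 1 and 3, Lemma 1] and [6]. It also implies the error bound property. This was proved in [13] for Lipschitz gradients and in [10] for $C^1$ data.

The question behind this series, raised explicitly in [6], is exactly which gradients must keep their rank for the KKT conditions to be necessary. RMFCQ is usually regarded as the answer. The results just quoted, however, establish only its sufficiency. To ask whether the series can be continued, we need a definition of the class of conditions to which it belongs, and we propose the following one.

All conditions below depend only on the germs of the active constraints. When a condition is tested at a point, we move that point to the origin and discard the inactive inequalities. Thus, unless stated otherwise, $\bar x=0$ and $f(0)=0$. Let $\mathcal R(f)$ be the collection of all sets $J\subset\{1,\dots,m\}$ for which $\{\nabla f_i(x),\ i\in J\}$ has constant rank near $0$.

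**Definition 2** For $C^1$ systems $f$ and $g$ with the same $n$, $I_1$ and $I_2$, we write $g\succeq f$ if

$$\nabla g(0)=\nabla f(0)\quad\text{and}\quad\mathcal R(g)\supset\mathcal R(f).$$

A *constant rank condition* is a condition which, whenever it holds for $f$, holds for all $g\succeq f$. If it is also a CQ, we call it a *constant rank CQ*.

Such a condition may use the Jacobian at $\bar x$ in any way. Beyond that, it may only demand that some subfamilies keep their rank. There is a weakest constant rank CQ, namely the disjunction of all of them, and we denote it by $Q^*$.

**Definition 3** A condition is *decidable* if there is an algorithm that determines whether it holds at $0$ for any given system of polynomials with rational coefficients.

RMFCQ and the earlier conditions of the series are decidable by linear programming and the computation of minors. ACQ and the error bound property are decidable by Tarski's theorem.

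Our main result (Theorem 3) is that $Q^*$ is strictly weaker than RMFCQ and is undecidable. Moreover, every decidable constant rank CQ has a strictly weaker decidable successor, and this remains true if well-posedness and the error bound property are required throughout. So the series of verifiable relaxations has no last term. Theorem 1 complements this by giving natural restrictions under which RMFCQ is the last term. Conditions that use more information, such as positive spans at nearby points [6] or redescriptions of the feasible set [4], are not the subject of these results.

Several ideas are borrowed from other fields. Encoding arithmetic by dependence relations goes back to von Staudt. It underlies Mnëv's universality theorem [21], the work of Evans and Hrushovski on algebraic dependence [9], and the undecidability results for matroids in [14]. The functional equations we use are classical [2,15]. Hilbert's tenth problem was reduced to differential equations by Adler [3] and by Denef and Lipshitz [8]; our equation (9) is a Fourier variant of the equation in [8]. Expressing derivatives through identities between functions of prescribed variables is a known device in Artin approximation; see [23].

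The article is organized as follows. Section 2 treats the cases in which RMFCQ cannot be improved. In Sect. 3 we prove the rigidity result and deduce that, after a lifting, ranks can certify the regularity of any polynomial system that stays regular when its inequalities are reversed. Section 4 contains the undecidability theorem.

## 2 Constant rank conditions and RMFCQ

MFCQ, RMFCQ and the conditions of [12,20] evidently fit Definition 2. The constant positive linear dependence condition demands that every positively dependent subfamily remain linearly dependent near $\bar x$. It suffices to demand this of the minimal subfamilies. These have only one linear dependence up to a factor, so for them the demand means constant rank. The condition of [5] is handled in the same way, modulo the span of the equality gradients.

**Theorem 1** *Let a constant rank CQ, denoted by $Q$, hold for $f$ at $\bar x$. Then RMFCQ holds at $\bar x$ in each of the following cases:*

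(i) *$I_2^-(\bar x)=\emptyset$;*

(ii) *$Q$ still holds after the inequalities indexed by $I_2^-(\bar x)$ are deleted;*

(iii) *one subfamily suffices, that is, for some $J\in\mathcal R(f)$, $Q$ holds for every $g$ with $\nabla g(0)=\nabla f(0)$ and $J\in\mathcal R(g)$;*

(iv) *$Q$ is well-posed and implies ACQ, $f$ is analytic near $\bar x$, and $I_2^0(\bar x)\subset I_2(x)$ for all $x\in C$ near $\bar x$.*

RMFCQ itself has the properties in (ii) and (iii), so it is the weakest constant rank CQ with either of them. For analytic data, (iv) is a converse to the combination of Theorem 1, Lemma 1 and Theorem 3 of [13].

Let $A:=\nabla f(0)$ have rows $A_i$ and row submatrices $A_J$. Put $I^0:=I_1\cup I_2^0(0)$, $\Gamma:=\Gamma_C(0)$ and

$$Z(J,x):=\Big\{\lambda\in\mathbb R^m\ \Big|\ \lambda_i=0\ (i\notin J),\ \sum_i\lambda_i\nabla f_i(x)=0\Big\}.$$

Call $\lambda$ *admissible* if $\lambda_i\ge0$ for all $i\in I_2$. We need two elementary facts.

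First, summing suitable elements of $\Gamma$ gives a $z^\circ\in\Gamma$ with $\langle A_i,z^\circ\rangle<0$ for all $i\in I_2^-(0)$. Hence $\Gamma$ has nonempty interior in the subspace $\ker A_{I^0}$.

Second, $Z(I^0,0)$ is spanned by its admissible elements. Indeed, for each $j\in I_2^0(0)$ the Farkas lemma gives an admissible $\lambda$ with $A^T\lambda=0$ and $\lambda_j>0$. Multiplication by $z^\circ$ shows that $\lambda$ vanishes on $I_2^-(0)$. The sum of these vectors is positive on $I_2^0(0)$, and adding a large multiple of it makes any element of $Z(I^0,0)$ admissible.

**Lemma 1** *Suppose RMFCQ fails at $0$. Then $\Gamma\ne\{0\}$, and there is a quadratic system $g$ with $\nabla g(0)=A$ and feasible set $\{0\}$ such that $\mathcal R(g)$ contains every $J\in\mathcal R(f)$ with $J\subset I^0$.*

*Proof* The rank of $A_{I^0}$ is less than $n$, since otherwise it could not increase near $0$. So $\Gamma\neq\{0\}$.

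Let $Z'$ be the sum of the spaces $Z(J,0)$ over all $J\in\mathcal R(f)$ with $J\subset I^0$. For such $J$, the space $Z(J,x)$ has constant dimension and therefore depends continuously on $x$. If $Z'=Z(I^0,0)$, it follows that $\dim Z(I^0,x)\ge\dim Z(I^0,0)$ near $0$, which gives RMFCQ. Hence there is an admissible $\lambda\in Z(I^0,0)\setminus Z'$.

Choose $e\perp Z'$ with $\langle\lambda,e\rangle>0$, and put $g(x):=Ax+\|x\|^2e$. For each $J$ as above, $e_J$ lies in the range of $A_J$. This range thus contains that of $\nabla g_J(x)$, and $J\in\mathcal R(g)$. If $x$ is feasible for $g$, then $0\ge\langle\lambda,g(x)\rangle=\|x\|^2\langle\lambda,e\rangle$, so $x=0$. □

*Proof of Theorem 1* (i) Here $I^0$ contains all indices. If RMFCQ failed, the system $g$ of Lemma 1 would satisfy $g\succeq f$, and hence $Q$. But for $0\ne z\in\Gamma$, the objective $-\langle z,x\rangle$ violates the KKT conditions at the only feasible point of $g$.

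(ii) Since $Z(I^0,0)$ contains a vector that is positive on $I_2^0(0)$, the reduced system falls under (i).

(iii) Suppose RMFCQ fails. If $J\subset I^0$, Lemma 1 gives a contradiction as in (i). Otherwise take $i\in J\cap I_2^-(0)$. As $Z(I^0,0)\ne\{0\}$, this space contains an admissible $\lambda\neq0$. Put $g(x):=Ax+\langle A_i,x\rangle^2\lambda$. The gradients $\nabla g_j(x)$, $j\in J$, lie in the row space of $A_J$, so $g$ satisfies $Q$. At feasible points of $g$ we have $\langle\lambda,g(x)\rangle\le0$, and hence $\langle A_i,x\rangle=0$. Thus $0$ minimizes $\langle A_i,x\rangle$, although $\langle A_i,z^\circ\rangle<0$. This is a contradiction.

(iv) Let $B\subset I^0$ index a basis of the row space of $A_{I^0}$; we may assume $|B|<n$. Near $0$, the equations $f_i=0$, $i\in B$, define an analytic manifold $S$ with tangent space $\ker A_{I^0}$. By assumption, each $f_i$, $i\in I^0$, vanishes on $C$ near $0$; in particular, $C\subset S$ locally. Parametrize $S$ analytically over its tangent space. If such an $f_i$ did not vanish identically on $S$, its lowest homogeneous term would vanish on $T_C(0)=\Gamma$, which has nonempty interior in that space. Hence all $f_i$, $i\in I^0$, vanish on $S$.

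Following a curve in $S$ tangent to $z^\circ$, we find $x\in S$ close to $0$ whose active set is exactly $I^0$. Near $x$, the sets $C$ and $S$ coincide. Since $Q$ holds at $x$, the cone $\Gamma_C(x)=T_S(x)$ is a subspace, and $I_2^-(x)=\emptyset$. By (i), the gradients indexed by $I^0$ have constant rank near $x$. This rank is $|B|$, because at $x$ they are normal to $S$. So their minors of order $|B|+1$ vanish on an open set and, by analyticity, near $0$. □

## 3 Rigidity and universality

By Theorem 1, any improvement on RMFCQ must make use of the inequalities in $I_2^-(\bar x)$, which RMFCQ ignores. We now show how much these inequalities can encode.

There is one evident limitation. The reflected system $x\mapsto-f(-x)$ has the same Jacobian at $0$ and the same collection $\mathcal R$ as $f$. So ranks cannot certify the regularity of $f$ without certifying that of $-f$, in which all inequalities are reversed. After a lifting, this is the only limitation.

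**Theorem 2** *For every polynomial system $f$ in $\mathbb R^n$ with $f(0)=0$, there is a polynomial system $\hat f$ in $\mathbb R^{n+6}$ with $\hat f(0)=0$, whose feasible set projects onto $C$, such that the following are equivalent:*

(i) *every $C^1$ system $g\succeq\hat f$ satisfies ACQ at $0$;*

(ii) *both $f$ and $-f$ satisfy ACQ at $0$.*

*The same equivalence holds for the error bound property.*

We prove a more general statement, which allows unknown functions and will be needed in Sect. 4.

**Definition 4** A *scheme* is a list $p=(p_1,\dots,p_M)$ of $C^1$ functions of $x\in\mathbb R^d$, vanishing at $0$ and including the coordinates $x_1,\dots,x_d$, together with finitely many relations that they satisfy near $0$. The relations are of two types:

(R1) $\pi(p)=0$, where $\pi$ is a real polynomial without constant term;

(R2) $p_l$ is a $C^1$ function of certain specified $p_j$, whose gradients at $0$ are linearly independent.

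Some of the $p_i$ with $\nabla p_i(0)\ne0$ are marked as *outputs*, each as an equality or as an inequality constraint.

For $\tau\ne0$, put $\pi^\tau(Y):=\pi(\tau Y)/\tau$, and let $\pi^0$ be the linear part of $\pi$. A *$\tau$-solution* of the scheme is a list $q$ of $C^1$ germs with $q(0)=0$ and $\nabla q(0)=\nabla p(0)$ that has the same coordinate entries as $p$ and satisfies the equations $\pi^\tau(q)=0$ and the relations (R2). The functions expressing the dependence in (R2) may differ from those for $p$. If $\tau\ne0$, then $x\mapsto\tau q(x/\tau)$ is a $1$-solution.

A *reparametrization* is a univariate $C^1$ germ $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$.

**Proposition 1** *Given a scheme, one can construct from its relations a polynomial map $\Pi$ with $\Pi(0)=0$ and the following properties. Let $w=(a,b,r,s,t)\in\mathbb R^5$. Let $\hat f$ be the system in $(x,w)$ formed by the outputs (the main constraints) and the auxiliary inequalities $\Pi(p(x),w)\le0$. Then:*

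(i) *each auxiliary function is a nonempty sum of some of $r,s,t$ plus a function of $(x,a,b)$;*

(ii) *for every $g\succeq\hat f$, there are a number $\tau\in\mathbb R$, a $\tau$-solution $q$, and local $C^1$ coordinates $(x,w)$, with identity Jacobian at $0$, in which the main constraints of $g$ have the form $\varphi_i(q_i(x))$ with reparametrizations $\varphi_i$.*

*The degree of $\Pi$ and the number of its components are bounded in terms of $M$ and the number and degrees of the polynomials $\pi$. If these polynomials have rational coefficients, then so does $\Pi$, and the construction is algorithmic.*

*Proof* **Step 1: reduction to additive relations.** We add two variables $a,b$ and finitely many functions, all polynomials in $(p,a,b)$. We replace the relations (R1) by relations (R2) and *additive* relations $p_i+p_j=p_l$. The parameter $\tau$ plays no role in such a scheme, so we speak simply of its solutions. The aim is that, in every solution, the original entries form a $\tau$-solution of the original scheme for some $\tau$.

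Declare the original entries to be functions of $x$. The zero function is singled out by the relation $0+0=0$. An equality between two sums is split into additive relations by listing the partial sums. List also the intermediate results of evaluating each $\pi(p)$. It remains to enforce relations $v''=cv$, with $c\in\mathbb R$, and $v''=vv'$ among listed functions of $x$. It suffices to enforce the products in the form $v''=\tau vv'$, with one $\tau$ common to all of them. Indeed, $\tau\pi_1^\tau\pi_2^\tau=(\pi_1\pi_2)^\tau$, so by induction the entry corresponding to $\pi(p)$ is then $\pi^\tau(q)$.

For each function $v$ needed below, including $v=0$, list $y:=a+v$, $y+b$ and $y-b$ with their defining additive relations. The gradients of $y$ and $b$ at $0$ are independent. Hence, in any solution, $(y,b)$ ranges over a neighbourhood of $0$ in $\mathbb R^2$.

*Multiples.* List $cy$, $cb$ and $c(y+b)$. Declare them to be functions of $y$, $b$ and $y+b$, respectively, and impose $cy+cb=c(y+b)$. In a solution this reads

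$$\sigma_1(y)+\sigma_2(b)=\sigma_3(y+b),\qquad\sigma_i(0)=0,\quad\sigma_i'(0)=c.$$

Differentiation gives $\sigma_1'(y)=\sigma_2'(b)$, so $\sigma_1(y)=cy$. Apply this to $v$ and to $0$. The relation $v''+ca=c(a+v)$ then forces $v''=cv$.

*Products.* List the squares of $y+b$, $y-b$, $y$ and $b$, and declare each to be a function of the quantity being squared. The entry $b^2$ is listed only once and is shared by all $v$. Impose the parallelogram identity. In a solution it reads

$$\sigma_1(y+b)+\sigma_2(y-b)=2\sigma_3(y)+2\sigma_0(b),\qquad\sigma_i(0)=\sigma_i'(0)=0.$$

Adding the derivatives with respect to $y$ and $b$, we obtain $\sigma_1'(y+b)=\sigma_3'(y)+\sigma_0'(b)$. Thus $\sigma_1'=\sigma_3'=\sigma_0'$ is continuous and additive near $0$, and hence linear. So $\sigma_3(y)=\tau y^2$, where $\tau$ is determined by the shared function $\sigma_0$. Apply this to $0$, $v$, $v'$ and $v+v'$. The relation

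$$(a+v)^2+(a+v')^2+v''+v''=(a+v+v')^2+a^2$$

then forces $v''=\tau vv'$.

Finally, declare all entries to be functions of $(x,a,b)$. In the remaining steps, $x\in\mathbb R^d$ stands for $(x,a,b)$ and $p$ for the enlarged list.

**Step 2: the system.** The auxiliary functions are

$$r,\quad s,\quad t,\quad r+s,\quad r+t,\quad s+t,\quad r+s+t,$$

the functions $r+x_j$ for all $j$, and the functions $s+p_i$, $t+p_i$, $s+t+p_i$ for all $i$. This gives (i) and the final assertions of the proposition.

Let $B$ denote the list $r,r+x_1,\dots,r+x_d$. Write $h\leftarrow h_1,\dots,h_k$ if the gradients of $h_1,\dots,h_k$ at $0$ are independent and $h$ is a $C^1$ function of $h_1,\dots,h_k$ near $0$. The components of $\hat f$ satisfy

$$\begin{gathered}r+s\leftarrow r,s;\qquad r+t\leftarrow r,t;\qquad s+t\leftarrow s,t;\\ r+s+t\leftarrow r+s,\,t;\qquad r+s+t\leftarrow r+t,\,s;\qquad r+s+t\leftarrow s+t,\,r,\end{gathered}\tag{2}$$

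and, for every $i$,

$$\begin{gathered}s+p_i\leftarrow s,B;\qquad t+p_i\leftarrow t,B;\qquad s+t+p_i\leftarrow s+t,B;\\ s+t+p_i\leftarrow s+p_i,\,t;\qquad s+t+p_i\leftarrow t+p_i,\,s.\end{gathered}\tag{3}$$

Each additive relation $p_i+p_j=p_l$ gives

$$s+t+p_l\leftarrow s+p_i,\ t+p_j.\tag{4}$$

Each relation (R2), expressing $p_l$ through $p_{j_1},\dots,p_{j_k}$, gives

$$t+p_l\leftarrow t,\ t+p_{j_1},\dots,t+p_{j_k}.\tag{5}$$

Each output $p_i$ gives

$$p_i\leftarrow B;\qquad p_i\leftarrow t,\ t+p_i.\tag{6}$$

**Step 3: rigidity.** Let $g\succeq\hat f$, and denote by $[h]$ the component of $g$ corresponding to the component $h$ of $\hat f$. If $h\leftarrow h_1,\dots,h_k$, then the gradients of these $k+1$ functions have constant rank $k$, and the same holds for their counterparts in $g$. Complete $[h_1],\dots,[h_k]$ to a coordinate system. The derivatives of $[h]$ with respect to the added coordinates vanish, so $[h]\leftarrow[h_1],\dots,[h_k]$. Thus (2)–(6) hold for $g$.

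Use $[r],[s],[t]$ as variables and call them $r,s,t$ again. By (2), $[r+s+t]=S(r,s,t)$ and $[s+t]=U(s,t)$, where all first partial derivatives equal $1$ at $0$. Moreover,

$$S_r/S_s=m_1(r,s),\qquad S_r/S_t=m_2(r,t),\qquad S_t/S_s=U_t/U_s$$

with continuous $m_1,m_2$. Therefore $m_1(0,s)U_s=m_2(0,t)U_t$. Define reparametrizations by $\alpha'=1/m_1(0,\cdot)$ and $\beta'=1/m_2(0,\cdot)$. The last equation says that $U$ is a function of $\alpha(s)+\beta(t)$.

Reparametrizing components does not affect (2)–(6). We may therefore work in coordinates $(\xi,s,t)$, where $\xi:=[B]\in\mathbb R^{d+1}$, and assume that

$$[s]=s,\qquad[t]=t,\qquad[s+t]=s+t.$$

By (3), $[s+t+p_i]=V_i(s+t,\xi)$. By the implicit function theorem, this function vanishes exactly when $s+t+q_i(\xi)=0$, where $q_i$ is $C^1$, vanishes at $0$, and has the same differential there as $p_i$. Again by (3), $[t+p_i]=W_i(t,\xi)$ and

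$$V_i(s+t,\xi)=\Phi_i(W_i(t,\xi),s),\qquad\nabla\Phi_i(0)=(1,1).$$

Substitute $s=-t-q_i(\xi)$ and solve $\Phi_i=0$ for its first argument. This shows that $[t+p_i]$ is a reparametrization of $t+q_i(\xi)$. By symmetry, $[s+p_i]$ is a reparametrization of $s+q_i(\xi)$.

In (4), put $s=-q_i(\xi)$ and $t=-q_j(\xi)$. Both functions on the right vanish, and hence so does the one on the left. This gives $q_l=q_i+q_j$. Putting $t=0$ in (5) shows that the $q_i$ satisfy all relations (R2). By the first part of (6), a main constraint $[p_i]$ depends only on $\xi$. Putting $t=0$ in the second part gives $[p_i]=\varphi_i(q_i)$, and comparison of the gradients at $0$ gives $\varphi_i'(0)=1$.

The $d$ functions $q_i$ corresponding to the entries $x_1,\dots,x_d$, together with $r,s,t$, form a coordinate system with identity Jacobian at $0$. Every $q_i$ is a function of these $d$ coordinates, because this was included among the relations (R2). So $q$ is a solution of the enlarged scheme, and Step 1 yields (ii). □

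**Lemma 2** *Let a $C^1$ system in $(x,w)$ consist of main constraints depending only on $x$ and of auxiliary inequalities whose derivatives at $0$ along a vector $z=(0,w^\circ)$ are negative. Then the system satisfies ACQ at $0$ if and only if its main part does. The same holds for the error bound property.*

*Proof* Suppose the main part satisfies ACQ, and let $(x',w')$ be in the linearized cone of the system. There are $t_k\downarrow0$ and points $x_k$ satisfying the main constraints with $x_k/t_k\to x'$. For $\varepsilon>0$, the points $(x_k,t_k(w'+\varepsilon w^\circ))$ are eventually feasible. Letting $\varepsilon\downarrow0$ shows that $(x',w')$ is tangent. Conversely, any $x'$ in the linearized cone of the main part lifts to a vector $(x',cw^\circ)$ in that of the system when $c$ is large, and tangent vectors project to tangent vectors.

Suppose the main part has an error bound, and let $(x,w)$ near $0$ have residual $\delta$. Changing $x$ by $O(\delta)$ satisfies the main constraints. A further step of length $O(\delta)$ along $z$ satisfies the auxiliary ones. Conversely, for a large fixed $c$ and small $x$, the point $(x,c\|x\|w^\circ)$ satisfies the auxiliary inequalities. An error bound for the system at these points gives one for the main part. □

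*Proof of Theorem 2* Take the scheme with variables $(x,u)\in\mathbb R^{n+1}$ and further entries $u+f_i(x)$, with their defining polynomial relations. The outputs are $u$, as an equality, and the functions $u+f_i$, each of the same type as $f_i$. Let $\hat f$ be given by Proposition 1. Its feasible set projects onto $C$, since $r,s,t$ can be taken as negative as needed.

Neither ACQ nor the error bound property is affected by a $C^1$ change of coordinates, by reparametrizing constraints, or by eliminating $u$. Hence, by Proposition 1 and Lemma 2, for each $g\succeq\hat f$ there is a $\tau$ such that $g$ has either property exactly when $f^\tau$ does. Up to a linear change of variables and a positive factor, $f^\tau$ is $f$ if $\tau>0$ and $-f$ if $\tau<0$. The linear system $f^0$ has both properties by Hoffman's lemma. So (ii) implies (i).

For the converse, apply Lemma 2 to $\hat f$ and to its reflection $-\hat f(-\,\cdot)\succeq\hat f$. □

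*Example 1* Consider the inequalities from [13, Example 2]:

$$-x_1^3-x_2\le0,\qquad-x_1^3+x_2\le0,\qquad-x_1-x_3^2\le0.$$

Their tangent and linearized cones at $0$ both equal $\{z_1\ge0,\ z_2=0\}$. For the reversed system both cones equal $\{z_1\le0,\ z_2=0\}$. By Theorem 2, the condition "$g\succeq\hat f$" is a constant rank CQ.

The points $(0,0,\varepsilon)$ minimize $x_1$ on $C$, and for $\varepsilon\ne0$ they violate the KKT conditions. They lift to feasible points of $\hat f$ that tend to $0$ and at which all auxiliary inequalities are inactive. The KKT conditions fail at these points too. Thus a constant rank CQ need not be robust in the sense of [13, Definition 9], and it need not imply the error bound property. △

## 4 Well-posedness, error bounds and undecidability

Example 1 might suggest that relaxations of RMFCQ can be excluded by insisting on well-posedness and error bounds. They cannot. Let $Q^{**}$ be the disjunction of all constant rank CQs that are well-posed and imply the error bound property. It is the weakest condition of this kind.

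**Theorem 3**

(i) *Both $Q^*$ and $Q^{**}$ are strictly weaker than RMFCQ and are undecidable. They remain undecidable on polynomial systems whose degrees and numbers of variables and constraints do not exceed a certain absolute constant.*

(ii) *No algorithm determines, given index sets $I_1,I_2$, a rational matrix $A$ and a collection $\mathcal F$ of index sets, whether the condition "$\nabla g(0)=A$ and $\mathcal F\subset\mathcal R(g)$" is a CQ.*

(iii) *For every decidable constant rank CQ, denoted by $Q$, there is a strictly weaker decidable constant rank CQ, denoted by $Q'$. If $Q$ is well-posed, implies ACQ, or implies the error bound property, then the same is true of $Q'$.*

Call a nonconstant polynomial $P\in\mathbb Z[Y_1,\dots,Y_k]$ *solvable* if $P(\nu_1^2,\dots,\nu_k^2)=0$ for some $\nu\in\mathbb Z^k$. By the Davis–Putnam–Robinson–Matiyasevich theorem [18], every recursively enumerable set of natural numbers is the set of parameter values for which a fixed polynomial equation has a solution in natural numbers. Apply this to a nonrecursive set and write each unknown as a sum of four squares. It follows that solvability is undecidable, even for a fixed $k$ and bounded degree.

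**Proposition 2** *From $P$ one can compute a polynomial system $f_P$ with rational coefficients which violates RMFCQ at $0$ and has the following properties.*

(i) *If $P$ is solvable, then every $C^1$ system $g\succeq f_P$ has the error bound property at $0$ and satisfies RMFCQ at all other feasible points near $0$.*

(ii) *If $P$ is not solvable, then some analytic system $g\succeq f_P$ has $0$ as its only feasible point, while its linearized cone is not $\{0\}$.*

*The size and the degree of $f_P$ are bounded in terms of $k$ and $\deg P$.*

*Proof* **Step 1: the scheme.** The variables are $\zeta\in\mathbb C^k=\mathbb R^{2k}$ and $u,v,y,h\in\mathbb R$. Let $\zeta^{(j)}$ be obtained from $\zeta$ by replacing $\zeta_j$ with $(1+\mathrm ih)\zeta_j$. Then

$$\rho_jF:=\frac{d}{dh}F(\zeta^{(j)})\Big|_{h=0}$$

is the derivative of $F$ with respect to the polar angle of $\zeta_j$. The operators $\rho_j$ commute. With $N:=2\deg P$, put

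$$L:=P(-\rho_1^2,\dots,-\rho_k^2)=\sum_{|\alpha|\le N}c_\alpha\rho^\alpha,\qquad D(\zeta):=\prod_{j=1}^k|1-\zeta_j|^2.$$

The scheme contains the variables, the real and imaginary parts of $(1+\mathrm ih)\zeta_j$ with their defining relations, and entries

$$F_\alpha\ \ (|\alpha|\le N),\qquad F_{\alpha,j},\ G_{\alpha,j}\ \ (|\alpha|<N,\ 1\le j\le k),\qquad H,\qquad R.$$

The relations of type (R2) are

$$F_\alpha\leftarrow\zeta,u,v;\qquad F_{\alpha,j}\leftarrow\zeta^{(j)},u,v;\qquad H\leftarrow u,v.\tag{7}$$

With $e_j$ denoting the $j$th unit multi-index, the further relations of type (R1) are

$$F_{\alpha,j}=F_\alpha+hF_{\alpha+e_j}+h^2G_{\alpha,j},\tag{8}$$

$$D(\zeta)\sum_\alpha c_\alpha F_\alpha=H+uR.\tag{9}$$

The outputs, the last two added with their defining relations, are

$$u=0,\qquad y-v^3+vH\le0,\qquad-y-v^3+vH\le0.\tag{10}$$

Let $F(\zeta,u,v)$ and $H(u,v)$ be analytic, with $D\,LF-H$ divisible by $u$. They determine analytic functions satisfying all these relations: take $F_\alpha=\rho^\alpha F$ and $F_{\alpha,j}=F_\alpha(\zeta^{(j)},u,v)$, and define $G_{\alpha,j}$ and $R$ by (8) and (9). We use the pairs

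$$(F,H)=(u^3E,\ u^3E'),\tag{11}$$

where $E(\zeta,u,v)$ and $E'(u,v)$ are real polynomials of degree at most $\Delta:=(k+1)(N+2)$. For these pairs all entries are polynomials. The entries $F_\alpha,F_{\alpha,j},G_{\alpha,j},H,R$ are divisible by $u^2$, so they vanish at $0$ together with their gradients.

**Step 2: the system.** Apply Proposition 1, and denote the vector of all variables by $X$. The Jacobian at $0$ does not depend on $(E,E')$. Let $z$ have $v$-component $1$, have $r$-, $s$- and $t$-components $-c$, and have all other components $0$. Choose the positive integer $c$ so large that all auxiliary functions have negative derivatives at $0$ along $z$. For every coordinate $\omega$ of $X$, append the inequalities

$$\omega-2cv\le0,\qquad-\omega-2cv\le0.\tag{12}$$

Their derivatives along $z$ are negative too, and we count them as auxiliary. Call the resulting system $f_{E,E'}$.

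The minors of $\nabla f_{E,E'}(X)$ are computable polynomials in $X$ and in the coefficients of $(E,E')$. For an index set $J$, let $\ell(J)$ be the largest rank of the rows in $J$ over all $X$ and all $(E,E')$. For each $J$ with $\ell(J)>0$, select a minor of order $\ell(J)$ in these rows that is not the zero polynomial. By enumeration, find an integer point at which the product of the selected minors is nonzero. Let $(E,E')$ be the corresponding pair and put $f_P:=f_{E,E'}$. Each selected minor of $\nabla f_P$ is nonzero on a dense set. Hence

$$J\in\mathcal R(f_P)\quad\Longrightarrow\quad\operatorname{rank}\nabla(f_P)_J(0)=\ell(J).\tag{13}$$

The bounds on the size and the degree are clear from the construction. Because of $z$, the set $I_2^0(0)$ consists of the two inequalities in (10). The gradients of the three constraints (10) have rank $2$ at $0$, and rank $3$ where $u=0$ and $v\ne0$. So $f_P$ violates RMFCQ.

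**Step 3: the solvable case.** Let $P(\nu_1^2,\dots,\nu_k^2)=0$, and consider any $1$-solution of the scheme. By (7), $F_{\alpha,j}=\Psi(\zeta^{(j)},u,v)$ for some $C^1$ function $\Psi$. Putting $h=0$ in (8) gives $\Psi=F_\alpha$. Differentiating (8) at $h=0$ then gives $F_{\alpha+e_j}=\rho_jF_\alpha$.

Fix $u=0$ and a small $v$, and restrict all functions to a small torus $\zeta_j=\varepsilon e^{\mathrm i\theta_j}$. Their Fourier coefficients satisfy $\widehat F_\alpha(\nu)=(\mathrm i\nu)^\alpha\widehat F_0(\nu)$. Divide (9) by $D$ and use the expansion of the Poisson kernel. This gives

$$0=P(\nu_1^2,\dots,\nu_k^2)\,\widehat F_0(\nu)=H(0,v)\prod_{j=1}^k\frac{\varepsilon^{|\nu_j|}}{1-\varepsilon^2}.$$

So $H(0,v)=0$ for all small $v$. By rescaling, the same holds for every $\tau$-solution with $\tau\ne0$.

Now let $g\succeq f_P$. By Proposition 1, in suitable coordinates and up to reparametrizations, its main constraints are

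$$u=0,\qquad\pm y-\tau^2v^3+\kappa(u,v)\le0,\tag{14}$$

where $\kappa:=\tau vH$ is $C^1$. Whether or not $\tau=0$, we have $\kappa(0,v)=0$. The change of coordinates has identity Jacobian at $0$. Hence the derivatives of the auxiliary functions of $g$ along $z$ are bounded above by a negative constant near $0$. The counterparts of (12) differ from (12) by $o(\|X\|)$. So, if $X$ is near $0$ and has residual $\delta$, then

$$\tfrac12\|X\|_\infty\le2cv+\delta.\tag{15}$$

By (14) and (15), such a point satisfies $u=O(\delta)$, $v\ge-\delta$ and $|y|\le\tau^2v^3+O(\delta)$. A change of size $O(\delta)$ therefore achieves

$$u=0,\qquad v\ge0,\qquad|y|\le\tau^2v^3.$$

These conditions imply (14) and are preserved by steps in the direction $z$. A step of length $O(\delta)$ in this direction satisfies all auxiliary inequalities. This proves the error bound property.

Let $X\ne0$ be feasible and near $0$. Then $u=0$ and, by (15), $v>0$. If $\tau\ne0$, the derivative along $z$ is $0$ for the equality in (14) and $-3\tau^2v^2<0$ for both inequalities. So MFCQ, and hence RMFCQ, holds at $X$. If $\tau=0$, the main constraints are $u=0$ and $\pm y\le0$. Then $I_2^0(X)$ consists of these two inequalities, and the three gradients have constant rank $2$. So RMFCQ holds again, and (i) is proved.

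**Step 4: the unsolvable case.** Now $|P(\nu_1^2,\dots,\nu_k^2)|\ge1$ for all $\nu\in\mathbb Z^k$. The series

$$\Theta(\zeta):=\sum_{\mu,\nu\in\mathbb Z_+^k}\frac{\zeta^\mu\bar\zeta^{\,\nu}}{P\big((\mu_1-\nu_1)^2,\dots,(\mu_k-\nu_k)^2\big)}$$

defines a real-valued analytic function on the open unit polydisc, and $L\Theta=\sum\zeta^\mu\bar\zeta^{\,\nu}=1/D$. In place of (11), take

$$(F,H)=(2v^2\Theta,\ 2v^2).\tag{16}$$

Then $R=0$, and $F_\alpha,F_{\alpha,j},G_{\alpha,j},H$ are divisible by $v^2$. Build $g$ from these entries, using the same map $\Pi$ and the same inequalities (12). Then $g$ is analytic and $\nabla g(0)=\nabla f_P(0)$.

The main inequalities of $g$ are $\pm y+v^3\le0$. They imply $v\le0$, and then (12) gives $X=0$. The linearized cone contains $z\neq0$.

It remains to prove that $\mathcal R(f_P)\subset\mathcal R(g)$. Let $X$ be a point near $0$ at which $u$, $h$ and all $\zeta_j$ are nonzero. The $k+1$ points $(\zeta,u,v)$ and $(\zeta^{(j)},u,v)$ are then distinct. Near $X$, equations (8) and (9) can be solved for $G_{\alpha,j}$ and $R$ by division. Hence the Jacobian at $X$ of a system built from a pair $(F,H)$ is determined by $X$, the $(N+1)$-jets of $F$ at these $k+1$ points, and the $1$-jet of $H$ at $(u,v)$.

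Polynomials of degree at most $\Delta$ realize arbitrary $(N+1)$-jets at $k+1$ distinct points. To see this, fix one of the points, and for each other point take an affine function vanishing there but not at the fixed one. Multiply the $(N+2)$nd powers of these $k$ functions by a suitable polynomial of degree at most $N+1$, and sum over the choices of the fixed point.

Since $u\ne0$, some pair (11) therefore has the same jets as (16). For this pair, $\nabla g(X)=\nabla f_{E,E'}(X)$. Thus

$$\operatorname{rank}\nabla g_J(X)\le\ell(J)\quad\text{for all }J.$$

The points $X$ just considered are dense near $0$, so this inequality holds in a whole neighbourhood of $0$. If $J\in\mathcal R(f_P)$, then (13) gives equality at $0$, and so $J\in\mathcal R(g)$. This proves (ii). □

*Proof of Theorem 3* Let $Q_P$ be the condition "$g$ satisfies RMFCQ or $g\succeq f_P$". It is a constant rank condition because $\succeq$ is transitive. It is decidable because, for a polynomial system $g$, we have $J\in\mathcal R(g)$ exactly when all minors of $\nabla g_J$ of order $\operatorname{rank}\nabla g_J(0)+1$ vanish identically.

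If $P$ is solvable, then Proposition 2(i) and the properties of RMFCQ recalled in Sect. 1 show that $Q_P$ is well-posed and implies the error bound property. In particular, it is a CQ. If $P$ is not solvable, then Proposition 2(ii) shows that $f_P$ satisfies no constant rank CQ. Consequently,

$$f_P\text{ satisfies }Q^*\iff f_P\text{ satisfies }Q^{**}\iff P\text{ is solvable}.$$

Since RMFCQ implies $Q^{**}$ and fails for $f_P$, this proves (i). For (ii), take $A=\nabla f_P(0)$ and $\mathcal F=\mathcal R(f_P)$, both of which are computable from $P$.

Let $Q$ be as in (iii). It fails for $f_P$ whenever $P$ is not solvable. If it held for $f_P$ whenever $P$ is solvable, solvability would be decidable. So there is a solvable $P$ such that $f_P$ violates $Q$. The condition $Q'$ defined as "$Q$ or $Q_P$" has all the required properties. □

*Remark 1* The sufficiency assertions above were proved for all $C^1$ systems, while the counterexamples are analytic. So Theorem 3 remains true if Definition 2 is restricted to systems of class $C^k$, of class $C^\infty$, or to analytic systems.

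*Remark 2* Under the familiar constant rank CQs, the feasible set can be locally redescribed so that MFCQ holds [4,16]. This is not a consequence of using ranks. The origin is a nonisolated feasible point of $f_P$, and the tangent cone there has codimension at least $2$. At the other nearby feasible points, MFCQ holds with one equality, so the tangent cone has codimension $1$. Under MFCQ, the dimension of the tangent cone is locally constant on the feasible set. Hence no description of this set satisfies MFCQ at $0$, although $f_P$ satisfies $Q^{**}$ when $P$ is solvable.

The systems $f_P$ are large, and the conditions $Q_P$ are not meant for practical use. Their role is to show what stops the relaxation process at RMFCQ. Well-posedness and the error bound property, on which the second order analysis in [13, Sect. 5] relies, do not stop it. By Theorem 1(iv), for analytic data it does stop once the inequalities in $I_2^0(\bar x)$ are also required to stay active on the feasible set. We do not know whether analyticity can be dropped there, nor the least number of constraints for which $Q^*$ differs from RMFCQ.
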